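\documentclass[10pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{\bfseries Exact Convergence Rates of EMML for Maximum Likelihood Estimation under Polyhedral Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{quote}
\textbf{Abstract --}
The constrained Expectation--Maximization Maximum Likelihood (EMML) algorithm follows each multiplicative update by a Bregman projection. Its known guarantees are of order $1/k$, both for the objective gap and for the smallest squared step. In this paper, we determine its exact rate on every polyhedron, from every positive initial point and without any uniqueness or nondegeneracy assumption. The iterates have an expansion $\bar x+v/k+o(1/k)$, the objective gap equals $\kappa/k^2+o(1/k^2)$, and every squared step is $O(1/k^4)$. The constant $\kappa$ is explicit and does not depend on the initial point. It vanishes exactly under strict complementarity, and convergence is then linear. In all other cases the three orders are attained.
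\end{quote}

\section{Introduction}

In emission tomography, microscopy and hyperspectral imaging, an image $x\in\R^n_{\ge0}$ is observed through counts $y\sim\mathrm{Poisson}(Ax)$, where $A\in\R^{m\times n}_{\ge0}$. When $x$ is known to lie in a convex set $C$, maximum likelihood estimation reads
\begin{equation}\label{eq:problem}
\min_{x\in C}F(x):=\KL(y,Ax),\qquad
\KL(u,v)=\sum_i\Big[u_i\log\frac{u_i}{v_i}+v_i-u_i\Big].
\end{equation}
We denote the optimal value by $F^*$ and the solution set by $S$. For $C=\R^n_{\ge0}$, the standard solver is the EMML, or Richardson--Lucy, iteration \cite{Richardson,Lucy,SV}. Clerc, Martin, Papadakis and Steidl \cite{CMPS} derived from mirror descent the constrained version
\begin{equation}\label{eq:algo}
p^k=\frac{x^k}{w}\odot A^\top\frac{y}{Ax^k},\qquad
x^{k+1}=\argmin_{x\in C}\sum_j w_j\big(x_j-p^k_j\log x_j\big),\qquad w=A^\top\one,
\end{equation}
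in which products and quotients of vectors act entrywise. They assume that $C$ is also convex in the variable $\log x$ and that $(\log x^k)_k$ is bounded. Their main result \cite[Proposition~11]{CMPS} then states that cluster points are critical, that the sequence converges under the Kurdyka--\L ojasiewicz property, and that
\begin{equation}\label{eq:old}
\min_{1\le k\le N}\|x^{k+1}-x^k\|^2=O(1/N).
\end{equation}
The boundedness assumption excludes limits with a zero pixel. Moreover, their experiments show much faster convergence than the available bounds predict.

Convergence on general convex sets goes back to the alternating minimization theory of Csisz\'ar and Tusn\'ady \cite{CT}. The rate $F(x^k)-F^*=O(1/k)$ was proved for classical EMML in \cite{Zhao,AKL}, and Modrzyk, Bretin and Maxim \cite{MBM} recently extended it to convex regularizers. Local linear rates at regular interior solutions are classical \cite{DLR}.

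Boundary solutions have been studied for related methods. For entropic mirror descent, Azizian et al.\ \cite{AIMM} exhibit both geometric and $1/k$ behavior near an isolated solution, and Chen and So \cite{CS} prove linear convergence under strict complementarity. Nakagawa et al.\ \cite{NTHW} analyze the $1/k$ regime of the Arimoto--Blahut algorithm through a second-order expansion of the iteration map at the optimum. Such an expansion is not available for \eqref{eq:algo}, because the projection is not differentiable where the active constraints change. In addition, $S$ need not be a singleton.

\paragraph*{Contributions}
Our main result, Theorem~\ref{thm:main}, covers every polyhedron $C$, including the orthant, boxes and the simplex constraints used in \cite{CMPS}. It gives
\[
x^k=\bar x+\frac vk+o\Big(\frac1k\Big),\qquad
F(x^k)-F^*=\frac{\kappa}{k^2}+o\Big(\frac1{k^2}\Big),\qquad
\|x^{k+1}-x^k\|^2=O\Big(\frac1{k^4}\Big).
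\]
Here $\bar x\in S$, the vector $v$ solves an explicit quadratic program, and $\kappa$ is given by \eqref{eq:kappa}. Either convergence is linear, or all three orders are exact. On polyhedra, the exponent in \eqref{eq:old} thus improves from $1$ to the optimal value $4$, for every iterate and without the boundedness assumption. For arbitrary closed convex sets, we show that the optimal exponent is $2$. As in \eqref{eq:old}, the implied constants depend on the problem and on $x^0$.

Section~\ref{sec:background} collects properties of $F$. Section~\ref{sec:convex} treats convex sets, and Section~\ref{sec:poly} treats polyhedra. Examples are given in Section~\ref{sec:examples} and open questions in Section~\ref{sec:conclusion}.

\section{Background on the Poisson Likelihood}\label{sec:background}

The following hypotheses are in force throughout.

\begin{assumption}\label{ass}
The matrix $A$ has no zero row or column, $y\ge0$, and $A^\top y>0$. The set $C\subset\R^n_{\ge0}$ is closed, convex and meets $\R^n_{>0}$. The initial point $x^0$ lies in $\R^n_{>0}$.
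\end{assumption}

If $x^k>0$, then $p^k>0$, and the function minimized in \eqref{eq:algo} is strictly convex, coercive and infinite on the boundary of the orthant. The iterates are therefore well defined and positive. Replacing $x_j$ by $w_jx_j$ and $A_{ij}$ by $A_{ij}/w_j$, we assume in all proofs that $w=\one$. Theorem~\ref{thm:main} and formulas \eqref{eq:kappa} and \eqref{eq:Psi} are invariant under this rescaling.

Let $B$ consist of the rows of $A$ with $y_i>0$. From now on, sums over $i$ run over these rows. Put
\[
r(x)_j=\sum_i\frac{y_iA_{ij}}{(Ax)_i},\qquad Mx=(Bx,\ip{\one}{x}).
\]
Up to a constant, $F(x)=\ip{\one}{x}-\sum_iy_i\log(Ax)_i$. Thus $\nabla F=\one-r$, and $F(x)$ depends only on $Mx$.

We write $\alpha\lesssim\beta$ if $\alpha\le K\beta$ with $K$ depending only on $A,y,C,x^0$, and $\alpha\asymp\beta$ if also $\beta\lesssim\alpha$. Asymptotic estimates on sequences are meant for all large $k$.

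The set $\Omega=\{x\ge0:F(x)\le F(x^1)\}$ is convex and compact, and the entries of $Bx$ are bounded away from zero on it. Hence $F$ is smooth near $\Omega$, and for $x,x'\in\Omega$,
\begin{equation}\label{eq:F}
\begin{gathered}
r(x)_j\asymp1,\qquad \|r(x)-r(x')\|\lesssim\|B(x-x')\|,\\
F(x')-F(x)-\ip{\nabla F(x)}{x'-x}\gtrsim\|B(x'-x)\|^2.
\end{gathered}
\end{equation}

\begin{lemma}[Hoffman \cite{Hoffman}]\label{lem:hoffman}
For every matrix $G$ there is a constant $K_G$ such that, whenever $P=\{z:Gz\le h\}$ is nonempty, $\dist(x,P)\le K_G\|(Gx-h)_+\|$ for all $x$.
\end{lemma}

The next consequence is standard in the theory of error bounds, see \cite{LT}.

\begin{lemma}\label{lem:growth}
Let $P\subset\R^n_{\ge0}$ be a closed convex set meeting $\Omega$, let $z$ minimize $F$ on $P$, and let $x\in P\cap\Omega$. Then $\|M(x-z)\|^2\lesssim F(x)-F(z)$, and $\argmin_PF=\{u\in P:Mu=Mz\}$. If $P=\{u:Gu\le h\}$, then also
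\[
\dist(x,\argmin\nolimits_PF)^2\lesssim F(x)-F(z),
\]
with a constant that may depend on $G$ but not on $h$.
\end{lemma}

\begin{proof}
Since $\ip{\nabla F(z)}{x-z}\ge0$, \eqref{eq:F} gives $\|B(x-z)\|^2\lesssim F(x)-F(z)$. The expression for $F$ gives $|\ip{\one}{x-z}|\lesssim F(x)-F(z)+\|B(x-z)\|$. As $F$ is bounded on $\Omega$, the first two claims follow. The third then follows from Lemma~\ref{lem:hoffman}.
\end{proof}

In particular, $Bs$, $\bar r:=r(s)$, $\bar g:=\nabla F(s)$ and $H:=\nabla^2F(s)$ do not depend on $s\in S$. We split the coordinates into
\[
J=\{j:s_j=0\text{ for all }s\in S\},\qquad I=\{1,\dots,n\}\setminus J.
\]

\section{Constrained EMML on Convex Sets}\label{sec:convex}

Write $r^k=r(x^k)$, $\delta^k=x^{k+1}-x^k$ and $\Delta_k=F(x^k)-F^*$, so that $p^k=r^k\odot x^k$. The optimality condition in \eqref{eq:algo} is
\begin{equation}\label{eq:VI}
\ip{\gamma^k}{u-x^{k+1}}\ge0\quad(u\in C),\qquad
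\gamma^k:=\one-\frac{p^k}{x^{k+1}}=\nabla F(x^k)+\frac{r^k\odot\delta^k}{x^{k+1}}.
\end{equation}
We start from a form of the Csisz\'ar--Tusn\'ady inequality \cite{CT}.

\begin{lemma}\label{lem:CT}
Let $u\in C$ with $F(u)<\infty$, and put $\hat u=r(u)\odot u$ and $t=u/x^{k+1}$. Then
\[
\KL(\hat u,p^{k+1})+F(x^{k+1})-F(u)\le\sum_j\big[\hat u_j\log t_j+p^k_j(1-t_j)\big]\le\KL(\hat u,p^k).
\]
\end{lemma}

\begin{proof}
The matrix $Z(x)_{ij}=y_iA_{ij}x_j/(Ax)_i$ has row sums $y_i$ and column sums $r(x)_jx_j$. By the log-sum inequality,
\[
\KL(\hat u,p^{k+1})\le\KL(Z(u),Z(x^{k+1}))
=\sum_j\hat u_j\log t_j+F(u)-F(x^{k+1})+\ip{\one}{x^{k+1}-u}.
\]
By \eqref{eq:VI}, the last term is at most $\sum_jp^k_j(1-t_j)$. This proves the first inequality. The second follows by maximizing each summand over $t_j\ge0$.
\end{proof}

The convergence statement below is essentially that of \cite{CT}. We include its proof together with the step estimate needed later.

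\begin{proposition}\label{prop:convex}
The iterates converge to a point $\bar x\in S$ with support $I$. Moreover, $\sum_k\Delta_k<\infty$ and
\[
\|\delta^k\|^2\lesssim\Delta_k-\Delta_{k+1},\qquad \min_{1\le k\le N}\|\delta^k\|^2=o(N^{-2}).
\]
\end{proposition}

\begin{proof}
Take $u=x^k$, $k\ge1$, in Lemma~\ref{lem:CT}. Since $t-1-\log t\ge(\sqrt t-1)^2$, we obtain, with $t_j=x^k_j/x^{k+1}_j$,
\[
\sum_j\Big[\Big(\sqrt{p^{k+1}_j}-\sqrt{p^k_j}\Big)^2+r^k_jt_j\Big(\sqrt{x^{k+1}_j}-\sqrt{x^k_j}\Big)^2\Big]\le\Delta_k-\Delta_{k+1}.
\]
So $x^k\in\Omega$ for $k\ge1$, and $R^{-1}\le r^k_j\le R$ for some $R\ge1$. If $t_j\ge1/(4R^2)$, the second term in the bracket is $\gtrsim(\delta^k_j)^2$. Otherwise $p^{k+1}_j\ge4p^k_j$, and the first term is $\gtrsim x^{k+1}_j\gtrsim(\delta^k_j)^2$. Hence $\|\delta^k\|^2\lesssim\Delta_k-\Delta_{k+1}$.

For $s\in S$, Lemma~\ref{lem:CT} gives
\begin{equation}\label{eq:fejer}
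\KL(\bar r\odot s,p^{k+1})+\Delta_{k+1}\le\KL(\bar r\odot s,p^k).
\end{equation}
Thus $\sum_k\Delta_k<\infty$, and summation by parts yields $\sum_kk\|\delta^k\|^2<\infty$. Restricting this sum to $N/2\le k\le N$ gives the bound on the minimum.

Any cluster point $\bar x$ lies in $S$. The sequence $\KL(\bar r\odot\bar x,p^k)$ is nonincreasing and tends to zero along a subsequence, so $p^k\to\bar r\odot\bar x$. By Lemma~\ref{lem:growth}, $r^k\to\bar r$, whence $x^k\to\bar x$. Finally, $\KL(\bar r\odot s,p^k)$ is bounded for each $s\in S$, so $s_j>0$ forces $\bar x_j>0$.
\end{proof}

The boundedness assumption of \cite{CMPS} therefore holds exactly when $J=\emptyset$.

\section{Constrained EMML on Polyhedra}\label{sec:poly}

In this section $C=\{x:Gx\le h\}$. Let $\cF=\argmin_{u\in C}\ip{\bar g}{u}$, a face of $C$ containing $S$. Define $b\in\R^n$ by $b_J=\bar r_J$ and $b_I=0$.

\begin{definition}
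Problem \eqref{eq:problem} is \emph{strictly complementary} if $u_J=0$ for all $u\in\cF$. Its \emph{rate constant} is
\begin{equation}\label{eq:kappa}
\kappa=\sup_{u\in\cF\setminus S}\ \frac{\ip{b}{u}^2}{2\sum_iy_i\big((Au)_i/(As)_i-1\big)^2},
\end{equation}
where $s\in S$ is arbitrary, and $\kappa=0$ if $\cF=S$.
\end{definition}

A point $u\in\cF$ with $Bu=Bs$ satisfies $F(u)-F(s)=\ip{\bar g}{u-s}=0$, so the denominator is positive. Hence $\kappa=0$ if and only if the problem is strictly complementary. For $C=\R^n_{\ge0}$, this is the usual condition that $\bar g_j>0$ for all $j\in J$.

Let $\bar x$ be the limit of the iterates. We introduce the tangent cone, the critical cone and a convex quadratic function:
\begin{equation}\label{eq:Psi}
T=\R_{\ge0}(C-\bar x),\qquad \cK=T\cap\bar g^\perp=\R_{\ge0}(\cF-\bar x),\qquad
\Psi(v)=\tfrac12\ip{Hv}{v}-\ip bv.
\end{equation}
Since $\ip{Hv}v=\sum_iy_i(Av)_i^2/(A\bar x)_i^2$, minimizing along each ray shows that $\inf_\cK\Psi=-\kappa$.

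The sets $C$ and $\bar x+T$ coincide near $\bar x$. For large $k$, every $d\in T$ and both vectors $\pm(x^{k+1}-\bar x)$ are therefore feasible directions at $x^{k+1}$, and \eqref{eq:VI} gives
\begin{equation}\label{eq:cone}
\ip{\gamma^k}{d}\ge0\quad(d\in T),\qquad \ip{\gamma^k}{x^{k+1}-\bar x}=0.
\end{equation}
Fix finitely many generators $d^\nu$ of $T$. They satisfy $d^\nu_J\ge0$ and $\ip{\bar g}{d^\nu}\ge0$. Write $x^k-\bar x=\sum_\nu\lambda^k_\nu d^\nu$ with $\lambda^k_\nu\ge0$, and put $\ell_k=\ip{\bar g}{x^k-\bar x}$. Using the convexity of $F$ for the last inequality, we have
\begin{equation}\label{eq:slack}
\dist(x^k-\bar x,\cK)\lesssim\sum_{\nu:\,d^\nu\notin\cK}\lambda^k_\nu\asymp\ell_k\le\Delta_k.
\end{equation}

\subsection{Decay of the objective and of the error}

\begin{proposition}\label{prop:decay}
We have $\|x^k-\bar x\|^2\lesssim\Delta_k\lesssim k^{-2}$. Under strict complementarity, $\Delta_k\lesssim\rho^k$ for some $\rho<1$.
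\end{proposition}

\begin{proof}
Let $s^k$ be the Euclidean projection of $x^k$ onto $S$. By Lemma~\ref{lem:growth}, \eqref{eq:F} and Proposition~\ref{prop:convex},
\begin{equation}\label{eq:sqrt}
\|x^k_J\|+\|x^k-s^k\|+\|r^k-\bar r\|+\|\delta^k\|\lesssim\sqrt{\Delta_k}.
\end{equation}

\paragraph{The objective.}
Put $D_k=\min_{s\in S}\KL(\bar r\odot s,p^k)$. By \eqref{eq:fejer}, $D_{k+1}+\Delta_{k+1}\le D_k$, so $\sum_{l>k}\Delta_l\le D_k$. For $j\in I$, the numbers $\bar r_js^k_j$ and $p^k_j$ have a positive limit and differ by $O(\sqrt{\Delta_k})$. For $j\in J$, we have $s^k_j=0$. Choosing $s=s^k$ thus gives
\begin{equation}\label{eq:D}
D_k\lesssim\Delta_k+\|x^k_J\|\lesssim\sqrt{\Delta_k}.
\end{equation}
Hence $D_{k+1}+cD_{k+1}^2\le D_k$ for some $c>0$. As long as $D_{k+1}>0$, this implies $1/D_{k+1}-1/D_k\ge c/(1+cD_1)$. It follows that $D_k\lesssim1/k$. Since $(\Delta_k)_{k\ge1}$ is nonincreasing, $\Delta_{2k}\le D_k/k\lesssim k^{-2}$. A similar passage from $1/k$ to $1/k^2$ is used for Sinkhorn's algorithm in \cite{GN}.

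Under strict complementarity, all vectors of $\cK$ vanish on $J$. Then \eqref{eq:slack} gives $\|x^k_J\|\lesssim\Delta_k$, and \eqref{eq:D} gives $D_k\lesssim\Delta_k$. Therefore $(1+c)D_{k+1}\le D_k$ for some $c>0$, and $\Delta_{k+1}\le D_k$ decays geometrically.

\paragraph{The error.}
It remains to bound $d=s^k-\bar x$. We have $d\in T$, $d_J=0$ and $Md=0$, so $d$ is orthogonal to every gradient of $F$. For $l\ge k$, \eqref{eq:cone} and \eqref{eq:sqrt} give
\[
0\le\ip{\gamma^l}{d}=\sum_{j\in I}r^l_jd_j\frac{\delta^l_j}{x^{l+1}_j}
=\sum_{j\in I}\bar r_jd_j\log\frac{x^{l+1}_j}{x^l_j}+O(\|d\|\Delta_l).
\]
Summing over $l\ge k$ and using \eqref{eq:D}, we find
\[
\sum_{j\in I}\bar r_jd_j\log\frac{x^k_j}{\bar x_j}\lesssim\|d\|(\Delta_k+D_k)\lesssim\|d\|\sqrt{\Delta_k}.
\]
Replacing $x^k$ by $s^k=\bar x+d$ changes the left side by $O(\|d\|\sqrt{\Delta_k})$ and makes it $\gtrsim\|d\|^2$. Thus $\|d\|\lesssim\sqrt{\Delta_k}$.
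\end{proof}

\subsection{Decay of the steps}

To bound individual steps, we regard $x_J$ as a slowly varying parameter and show that $x_I$ follows the corresponding minimizers. For $\xi$ in the compact convex set $\Xi=\{x_J:x\in C\cap\Omega\}$, let
\[
S(\xi)=\argmin\{F(x):x\in C,\ x_J=\xi\}\subset\Omega.
\]
Note that $S(0)=S$. We need a stability property of a type familiar in parametric optimization, compare \cite{Yen}.

\begin{lemma}\label{lem:lip}
For $\xi,\xi'\in\Xi$ and $z\in S(\xi)$, we have $\dist(z,S(\xi'))\lesssim\|\xi-\xi'\|$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:growth}, $S(\xi)=\{x\in C:x_J=\xi,\ Mx=\mu(\xi)\}$ for a unique vector $\mu(\xi)$. By Lemma~\ref{lem:hoffman}, it suffices to show that $\mu$ is Lipschitz.

For a set $L$ of rows of $G$, let $X_L$ be the set of $z\in C\cap\Omega$ such that $G_Lz=h_L$ and $-\nabla F(z)$ is the sum of a nonnegative combination of these rows and a vector supported in $J$. Each $X_L$ is compact. By the Karush--Kuhn--Tucker conditions, each $z\in X_L$ lies in $S(z_J)$, and the sets $\Xi_L=\{z_J:z\in X_L\}$ cover $\Xi$.

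Let $z,z'\in X_L$. The map $a\mapsto a_J$ on $\ker G_L$ has a linear right inverse on its range. So there is $a\in\ker G_L$ with $a_J=(z-z')_J$ and $\|a\|\lesssim\|a_J\|$. The vector $z-z'-a$ is orthogonal to $\nabla F(z)$ and $\nabla F(z')$. By \eqref{eq:F},
\[
\|B(z-z')\|^2\lesssim\ip{\nabla F(z)-\nabla F(z')}{a}\lesssim\|B(z-z')\|\,\|a\|.
\]
Also $\ip{\one}{z-z'}=\ip{\nabla F(z)}a+\ip{r(z)}{z-z'}$, and the last term is $O(\|B(z-z')\|)$. Thus $\mu$ is Lipschitz on each $\Xi_L$. Since these sets form a finite closed cover, any segment in $\Xi$ can be cut into finitely many subsegments, each having both endpoints in one $\Xi_L$. Hence $\mu$ is Lipschitz on $\Xi$.
\end{proof}

We use the semi-inner product $\ip{a}{a'}_*=\sum_{j\in I}\bar r_ja_ja'_j/\bar x_j$ and its seminorm $|\cdot|$, which is a norm on vectors supported in $I$. For such vectors, the Cauchy--Schwarz inequality gives $(Aa)_i^2\le(A\bar x)_i\sum_{j\in I}A_{ij}a_j^2/\bar x_j$, and therefore
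\begin{equation}\label{eq:H}
\ip{Ha}a\le|a|^2.
\end{equation}

\begin{lemma}\label{lem:track}
Let $e_k=\min_{z\in S(x^k_J)}|x^k-z|$ and $\eta_k=\|\delta^k_J\|$. There is $\rho<1$ such that
\[
e_{k+1}\le\rho e_k+O(\eta_k),\qquad \|\delta^k\|\lesssim e_k+\eta_k.
\]
\end{lemma}

\begin{proof}
First let $z$ attain $e_{k+1}$. By Lemma~\ref{lem:growth}, convexity and \eqref{eq:VI},
\[
e_{k+1}^2\lesssim F(x^{k+1})-F(z)\le\ip{\nabla F(x^{k+1})-\gamma^k}{x^{k+1}-z}\lesssim\|\delta^k\|\,e_{k+1}.
\]
The last step uses that $x^{k+1}-z$ is supported in $I$, where $x^{k+1}$ is bounded away from zero. Thus, for some $c>0$,
\begin{equation}\label{eq:eb}
\tfrac12|\delta^k|^2\ge c\,e_{k+1}^2-O(\eta_k^2).
\end{equation}

Next, use Lemma~\ref{lem:lip} to choose $z\in S(x^{k+1}_J)$ with $|x^k-z|\le e_k+O(\eta_k)$. The same lemma, applied to $\bar x\in S(0)$, shows that $e_k\to0$, so $z\to\bar x$. Let $a$ equal $x^k-z$ on $I$ and vanish on $J$, and put $a'=x^{k+1}-z$. Then $|a'-a|=|\delta^k|$. By \eqref{eq:VI} and the optimality of $z$, we have $\ip{\gamma^k-\nabla F(z)}{a'}\le0$. Since $\nabla F(x^k)-\nabla F(z)=Ha+o(|a|)+O(\eta_k)$, this reads
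\[
\ip{Ha}{a'}+\ip{a'-a}{a'}_*\le o(1)(|a|^2+|a'|^2)+O(\eta_k|a'|).
\]
Now $4\ip{Ha}{a'}\ge-\ip{H(a'-a)}{a'-a}\ge-|\delta^k|^2$ by \eqref{eq:H}, while $2\ip{a'-a}{a'}_*=|a'|^2-|a|^2+|\delta^k|^2$. By Young's inequality, for each $\varepsilon>0$ there is $K_\varepsilon$ such that, for large $k$,
\[
|a'|^2+\tfrac12|\delta^k|^2\le(1+\varepsilon)|a|^2+K_\varepsilon\eta_k^2.
\]
As $|a|\le e_k+O(\eta_k)$, the second claim follows. For the first, combine this inequality with $|a'|\ge e_{k+1}$ and \eqref{eq:eb}, and take $\varepsilon<c$.
\end{proof}

\begin{proposition}\label{prop:steps}
We have $\|\delta^k\|\lesssim k^{-2}$ and $\ell_k\lesssim k^{-3}$.
\end{proposition}

\begin{proof}
Put $Q_k=\sum_jr^k_j(\delta^k_j)^2/x^{k+1}_j$. Taking $u=x^k$ in \eqref{eq:VI} and using $\nabla F(x^k)=\bar g+O(1/k)$, we get
\begin{equation}\label{eq:Q}
Q_k\le\ell_k-\ell_{k+1}+O(\|\delta^k\|/k).
\end{equation}

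We claim that $\ell_{k+1}\lesssim Q_k$. Suppose $\ell_{k+1}>0$. By \eqref{eq:slack}, some generator $d=d^\nu\notin\cK$ has coefficient $\lambda=\lambda^{k+1}_\nu\gtrsim\ell_{k+1}$. As $\lambda>0$, \eqref{eq:cone} forces $\ip{\gamma^k}d=0$, that is,
\[
\sum_jr^k_jd_j\frac{\delta^k_j}{x^{k+1}_j}=-\ip{\bar g}d+o(1).
\]
There are finitely many generators, so the right side is bounded away from zero. The terms with $j\in I$ tend to zero. Hence some $j\in J$ with $d_j>0$ satisfies $|\delta^k_j|\gtrsim x^{k+1}_j$. Since all generators are nonnegative on $J$, we obtain $Q_k\gtrsim x^{k+1}_j\ge\lambda d_j\gtrsim\ell_{k+1}$, as claimed.

Set $f_k=k\ell_k$. The claim, \eqref{eq:Q} and Lemma~\ref{lem:track} give, for some $\rho<1$,
\[
f_{k+1}\le\rho f_k+O(e_k+\eta_k),\qquad e_{k+1}\le\rho e_k+O(\eta_k).
\]
For a small fixed $\alpha>0$, the quantity $W_k=e_k+\alpha f_k$ therefore satisfies $W_{k+1}\le\rho'W_k+O(\eta_k)$ with $\rho'<1$. On the other hand, $\|x^{k+1}_J\|\lesssim1/k$ and \eqref{eq:Q} yield
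\[
\eta_k^2\lesssim Q_k/k\lesssim k^{-2}(f_k+\|\delta^k\|)\lesssim k^{-2}(W_k+\eta_k),
\]
so $\eta_k\lesssim k^{-1}\sqrt{W_k}+k^{-2}$. By Young's inequality, $W_{k+1}\le\rho''W_k+O(k^{-2})$ with $\rho''<1$. It follows that $W_k\lesssim k^{-2}$ and $\eta_k\lesssim k^{-2}$, which proves both estimates.
\end{proof}

\subsection{The exact rate}

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass} hold and let $C$ be a polyhedron. Then $\kappa<\infty$, the iterates \eqref{eq:algo} converge to a solution $\bar x$ of \eqref{eq:problem}, and there is a minimizer $v$ of $\Psi$ on $\cK$ such that
\[
k(x^k-\bar x)\to v,\qquad k^2\big(F(x^k)-F^*\big)\to\kappa,\qquad \|x^{k+1}-x^k\|^2\lesssim k^{-4}.
\]
Moreover, the following alternative holds, independently of $x^0$.
\begin{enumerate}
\item[i)] If the problem is strictly complementary, then $\kappa=0$, $v=0$, and both $\|x^k-\bar x\|$ and $F(x^k)-F^*$ are $O(\rho^k)$ for some $\rho<1$.
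\item[ii)] Otherwise $\kappa>0$, $v\ne0$, and $\|x^{k+1}-x^k\|^2\asymp k^{-4}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Propositions~\ref{prop:decay} and~\ref{prop:steps} give the upper bound on the steps and settle case i). For the rest, consider the rescaled errors and their increments,
\[
v^k=k(x^k-\bar x)\in T,\qquad \omega^k=v^{k+1}-v^k=k\delta^k+x^{k+1}-\bar x.
\]
These two propositions and \eqref{eq:slack} show that
\begin{equation}\label{eq:v}
v^k=O(1),\qquad \omega^k=O(1/k),\qquad \dist(v^k,\cK)=O(k^{-2}).
\end{equation}
For $j\in J$ we have $v^k_j>0$ and $k\delta^k_j/x^{k+1}_j=(k+1)\omega^k_j/v^{k+1}_j-1$. For $j\in I$ we have $k\delta^k_j/x^{k+1}_j=O(1/k)$. Expanding $\nabla F$ at $\bar x$ in \eqref{eq:VI} therefore gives
\begin{equation}\label{eq:rescaled}
k\gamma^k=k\bar g+\nabla\Psi(v^k)+(k+1)\zeta^k+O(1/k),
\end{equation}
where $\zeta^k_j=r^k_j\omega^k_j/v^{k+1}_j$ for $j\in J$ and $\zeta^k_I=0$. We will use \eqref{eq:rescaled} as a multiplicative descent step for $\Psi$ with step size $1/(k+1)$.

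\paragraph{Step 1: $\Psi(v^k)$ converges.}
By \eqref{eq:VI} and \eqref{eq:cone}, $\ip{\gamma^k}{\omega^k}\le0$. Also $\ip{\zeta^k}{\omega^k}\ge0$, and since $\ell_k\lesssim k^{-3}$,
\[
k\ip{\bar g}{\omega^k}=(k+1)^2\ell_{k+1}-k^2\ell_k+O(k^{-2}).
\]
Pairing \eqref{eq:rescaled} with $\omega^k$ thus yields
\[
\Psi(v^{k+1})+(k+1)^2\ell_{k+1}\le\Psi(v^k)+k^2\ell_k+O(k^{-2}).
\]
The errors are summable, $(v^k)$ is bounded and $k^2\ell_k\to0$. So $\Psi(v^k)$ has a finite limit $\Psi_\infty$.

\paragraph{Step 2: the limit is the minimum of $\Psi$.}
Fix $u\in\cK$ and put $E_k=\sum_{j\in J}r^k_j\KL(u_j,v^k_j)\ge0$. Constants in this step may depend on $u$. Using $1-t\le-\log t$ and $\|r^{k+1}-r^k\|\lesssim k^{-2}$, we obtain for some $K$
\[
\ip{\zeta^k}{u-v^{k+1}}\le\sum_{j\in J}r^k_j\Big[u_j\log\frac{v^{k+1}_j}{v^k_j}-\omega^k_j\Big]\le E_k-(1-Kk^{-2})E_{k+1}.
\]
Moreover, $\ip{\gamma^k}{u-v^{k+1}}\ge0$ by \eqref{eq:cone}, $\ip{\bar g}{u-v^{k+1}}\le0$, and by convexity
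\[
\ip{\nabla\Psi(v^k)}{u-v^{k+1}}\le\Psi(u)-\Psi(v^k)+O(1/k).
\]
For $k_0$ large, the products $\pi_k=\prod_{k_0\le l<k}(1-Kl^{-2})$ have a positive limit. Pairing \eqref{eq:rescaled} with $u-v^{k+1}$ and multiplying by $\pi_k/(k+1)$ gives
\begin{equation}\label{eq:E}
\pi_{k+1}E_{k+1}\le\pi_kE_k-\pi_k\frac{\Psi(v^k)-\Psi(u)}{k+1}+O(k^{-2}).
\end{equation}
If $\Psi_\infty>\Psi(u)$, divergence of the harmonic series would make $E_k$ negative. Hence $\Psi_\infty\le\inf_\cK\Psi$. In view of \eqref{eq:v}, every cluster point of $(v^k)$ minimizes $\Psi$ on $\cK$, and $\kappa=-\Psi_\infty$ is finite.

A minimizer $u$ is optimal on its ray, so $\ip{Hu}u=\ip bu=2\kappa$. By Taylor's formula,
\[
k^2\Delta_k=k^2\ell_k+\tfrac12\ip{Hv^k}{v^k}+O(1/k)\longrightarrow\kappa.
\]

\paragraph{Step 3: $v^k_J$ and $Mv^k$ converge.}
Let $u$ be a cluster point of $(v^k)$. By \eqref{eq:v}, $\Psi(v^k)\ge\Psi(u)-O(k^{-2})$, so \eqref{eq:E} shows that $E_k$ converges. It tends to zero along a subsequence, whence $v^k_J\to u_J$.

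The quadratic part of $\Psi(v)$ is strictly convex in $Bv$, so all minimizers on $\cK$ have the same image under $B$. On $\cK$ we have $\ip{\one}v=\ip{\bar r}v$, which depends only on $Bv$. Thus $Mv^k\to Mu$, and all cluster points lie in the polyhedron
\[
P=\{a\in T:a_J=u_J,\ Ma=Mu\}.
\]

\paragraph{Step 4: $v^k$ converges.}
The likelihood does not control motion within $P$, so we identify this motion separately. Fix $a\in P$. By Lemma~\ref{lem:hoffman} and Step~3, there are $a^k\in T$ with $a^k_J=v^{k+1}_J$, $Ma^k=Mv^{k+1}$ and $a^k\to a$. The vector $a^k-v^{k+1}$ is supported in $I$ and orthogonal to $\nabla F(x^k)$. Since $k^2\delta^k=k\omega^k-v^k+O(1/k)$ is bounded, \eqref{eq:cone} gives
\begin{equation}\label{eq:sweep}
0\le k^2\ip{\gamma^k}{a^k-v^{k+1}}=\ip{k\omega^k-v^k}{a-v^k}_*+o(1).
\end{equation}

We conclude by a limit-curve argument as in stochastic approximation \cite{Benaim}. Let $V$ be the piecewise affine curve taking the value $v^k$ at time $\sum_{1\le l<k}1/l$. Its slopes are $k\omega^k$, so it is bounded and Lipschitz. For any times $\tau_i\to\infty$, a subsequence of $V(\tau_i+\cdot)$ converges locally uniformly to a curve $U$ in $P$, and the derivatives converge weak-$*$. Integrate \eqref{eq:sweep} over time intervals, pass to the limit, and let $a$ range over a countable dense subset of $P$. For almost every $t$, we obtain
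\[
\ip{\dot U(t)-U(t)}{a-U(t)}_*\ge0\qquad\text{for all }a\in P.
\]
Taking $a=U(t\pm\varepsilon)$ and letting $\varepsilon\to0$ gives $\frac12\frac{d}{dt}|U|^2=|\dot U|^2$. Hence $|U|$ is nondecreasing. If it is constant on an interval, then $U$ is equal there to a point $z\in P$ with $\ip z{a-z}_*\le0$ for all $a\in P$. Call such a $z$ a \emph{rest point}. A rest point in the relative interior of a face of $P$ is the unique minimizer of $|\cdot|$ on the affine hull of that face. So there are finitely many rest points.

Suppose that $|V|$ does not converge. Choose $\liminf|V|<\beta'<\beta<\limsup|V|$ such that no rest point has $|z|=\beta$. There are times $\tau_i\to\infty$ at which $|V|=\beta$ and after which $|V|$ stays at most $\beta$ until it reaches $\beta'$. Since $V$ is Lipschitz, this takes at least a fixed time $\tau>0$. A limit curve then satisfies $|U|\le\beta=|U(0)|$ on $[0,\tau]$. So $U(0)$ is a rest point, a contradiction.

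Thus $|V|$ converges, $|U|$ is constant for every limit curve, and every cluster point of $(v^k)$ is a rest point. Since $\omega^k\to0$, the set of cluster points is connected. It therefore consists of a single point $v$.

\paragraph{Step 5: lower bounds.}
In case ii) we have $\kappa>0$, and $\ip{Hv}v=2\kappa$ gives $v\ne0$. By convexity and \eqref{eq:cone},
\[
\Delta_{k+1}\le\ip{\nabla F(x^{k+1})-\gamma^k}{x^{k+1}-\bar x}
=\sum_j(p^k_j-p^{k+1}_j)\Big(1-\frac{\bar x_j}{x^{k+1}_j}\Big)\lesssim\|\delta^k\|,
\]
because $x\mapsto r(x)\odot x$ is Lipschitz on $\Omega$. Step~2 now gives $\|\delta^k\|\gtrsim k^{-2}$.
\end{proof}

\section{Examples}\label{sec:examples}

\paragraph{Exact data.}
Suppose that $y=Ax^\dagger>0$ for some $x^\dagger$ in the polyhedron $C$. Then $\bar g=0$ and $\cF=C$, which contains a positive point. Convergence is therefore linear if and only if some solution is strictly positive. In noiseless unmixing with injective $A$, the absence of one material from one pixel is enough to give case ii).

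\paragraph{The effect of a constraint.}
Let $C'\subset C$ be polyhedra satisfying Assumption~\ref{ass}, with $S\subset C'$. Passing to $C'$ leaves $S$ and $b$ unchanged and replaces $\cF$ by $\cF\cap C'$. By \eqref{eq:kappa}, a constraint satisfied by all solutions cannot increase $\kappa$. The decrease can be strict. Take
\[
A=\begin{pmatrix}1&2\\1&0\end{pmatrix},\qquad y=(1,1),\qquad S=\{(1,0)\}.
\]
Formula \eqref{eq:kappa} gives $\kappa=1$ on the orthant and $\kappa=1/2$ under the additional constraint $x_1\ge1$. Both values can be checked directly. In the first case, $x_1+x_2=1$ after one step, the update is $x_2\mapsto x_2/(1+x_2)$, and $F=-\log(1-x_2^2)\sim k^{-2}$. In the second case, starting from $x_1=1$, this coordinate stays fixed, the update is $x_2\mapsto x_2/(1+2x_2)$, and $F=2x_2-\log(1+2x_2)\sim k^{-2}/2$.

\paragraph{Curved constraints.}
The rates of Theorem~\ref{thm:main} fail on general convex sets. Let $A=(1\ \ 1)$, $y=2$, and let $q\ge4$ be even. With $\sigma=x_1+x_2$ and $t=(x_1-x_2)/\sigma$, put
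\[
C=\{x\ge0:\varphi(x)\le1\},\qquad \varphi(x)=\sigma\Big(1+\frac{t^q}{2q}\Big),\qquad \varphi(0)=0.
\]
The function $\varphi$ is convex, being a perspective, and its partial derivatives are at least $1/(2q)$. So $\theta\mapsto\varphi(e^\theta)$ is convex, as required in \cite{CMPS}. Here $p^k=(1+t_k,1-t_k)$, and the projection minimizes
\[
\sigma-2\log\sigma-(1+t_k)\log(1+t)-(1-t_k)\log(1-t).
\]
This function decreases in $\sigma$ on $(0,1]$, so the constraint is active. Eliminating $\sigma$ and differentiating in $t$ gives
\[
t_k-t_{k+1}=\tfrac14(1-t_{k+1}^2)\,\sigma_{k+1}(2-\sigma_{k+1})\,t_{k+1}^{q-1}.
\]
For $t_0>0$, the sequence $t_k$ decreases to zero with $t_k-t_{k+1}\sim t_{k+1}^{q-1}/4$. Hence $t_k\asymp k^{-1/(q-2)}$, and
\[
\Delta_k\asymp k^{-1-2/(q-2)},\qquad \|\delta^k\|^2\asymp k^{-2-2/(q-2)}.
\]
As $q$ is arbitrary, the exponent $2$ in Proposition~\ref{prop:convex} is optimal, even under the hypotheses of \cite{CMPS}.

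\section{Conclusion and Perspectives}\label{sec:conclusion}

On a polyhedron, constrained EMML either converges linearly or has an objective gap asymptotic to $\kappa/k^2$ with $\kappa>0$. Strict complementarity decides between the two cases, and formula \eqref{eq:kappa} shows how the constraints affect the leading term.

Our analysis does not bound the number of iterations needed to reach this regime. It also leaves open whether a similar formula holds for curved sets on which $F$ grows quadratically away from $S$.

\end{document}
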